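# The Limits of Softening in Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft tensor regression (Softer) lets the factors of a rank-$D$ PARAFAC decomposition vary from entry to entry, and in fixed dimension its posterior is consistent whatever the true rank. We study how far this robustness extends to a growing $K$-mode predictor of side $p$. We assume independent Gaussian predictor entries, a bounded signal-to-noise ratio, fixed $K$ and $D$, and sample size $n\gg p\log p$. Our lower bound covers deviations of arbitrary magnitude with independent symmetric signs, under a mild prior mass condition. Suppose the residual variance is estimated, and the truth has entries of size $O(p^{-K/2})$ and a stable best rank-$D$ approximation. Then, for $n=o(p^K)$, no such softening has a posterior mean that is asymptotically more accurate than that of the hard PARAFAC. The order $p^K$ is sharp, already for true rank $D+1$. For matrices with known residual variance, we determine all truths at which Softer is consistent. They are those that, up to vanishing error, agree with a matrix of rank at most $D$ outside $o(n/p)$ rows, $o(n/p)$ columns and $o(n^2/p^2)$ further entries. The same condition is necessary and sufficient for consistency of the posterior mean.

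*keywords:* Bayesian, lower bound, low rank, matrix rigidity, parafac, posterior consistency, tensor regression

## 1 Introduction

Regression on a tensor predictor usually involves many more coefficients than observations. A rank-$D$ PARAFAC model makes estimation feasible, but it is biased when $D$ is too small. Papadogeorgou, Zhang and Dunson (2021) proposed to remove this bias by *softening* the model, so that each factor may deviate from its row-specific value at every entry. They proved that the resulting posterior is weakly consistent for every true tensor and every $D$. Their result holds the dimension fixed, and they asked what happens when the predictor grows with the sample size.

In this paper, we show that robustness to the rank does not survive in that regime, and that changing the tails or sparsity of the deviations cannot restore it. For matrices, we also identify exactly which departures from low rank Softer can still learn.

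### 1.1 Posterior consistency and its limits in the literature

Guhaniyogi, Qamar and Dunson (2017) proved consistency of the hard PARAFAC posterior when $p\log p=o(n)$ and the fitted rank is correct. Guhaniyogi (2017) allowed the fitted rank to exceed the true rank, and Suzuki (2015) obtained near-optimal adaptive rates by placing a prior on the rank. These results require the low-rank part of the prior to reach the truth. They do not address priors that compensate for a small rank through entrywise deviations, such as Softer or the network prior of Guha and Rodriguez (2021).

Lower bounds for posteriors commonly follow from upper bounds on prior mass (Castillo, 2008), and we use this principle too. Known applications include the Bayesian Lasso (Bhattacharya et al., 2016; see also Castillo, Schmidt-Hieber and van der Vaart, 2015). Such bounds concern posterior draws. They leave open whether averaging the draws removes the error, which matters here because Softer is summarized by its posterior mean. Necessary and sufficient conditions for consistency are available for $g$-priors (Sparks, Khare and Ghosh, 2015), where conjugacy can be used.

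Our condition for matrices is related to matrix rigidity, the number of entries that must be changed to lower the rank (Valiant, 1977). The arguments with small minors in Lemma 2 and Example 2 adapt a standard device from that literature (Friedman, 1993).

### 1.2 Our contribution

All results are for the Gaussian design and asymptotic regime of §2.

First, we prove a lower bound for every softening whose deviations have independent symmetric signs and which retains prior mass near rank-$D$ tensors. If the signal is spread over the tensor and $n=o(p^K)$, posterior draws cannot improve on the best rank-$D$ approximation. When the variance is estimated and that approximation is stable, the same holds for the posterior mean, with the exact constant attained by the hard PARAFAC. One missing component can therefore raise the required sample size from about $p$ to $p^K$.

Second, for known variance, we show that the posterior mean is consistent if and only if the posterior is. This holds for a broad class of priors with a random global scale, and does not use tensor structure.

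Third, for matrices and known variance, we give a necessary and sufficient condition for consistency of Softer. It applies to every bounded sequence of truths, with no rank, sparsity or incoherence assumption.

## 2 Tensor regression with a growing predictor

### 2.1 Notation

Tensors have $K\ge2$ modes of length $p$, and $N=p^K$ entries indexed by $j=(j_1,\dots,j_K)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Rank means PARAFAC rank. For a set $J$ of indices, $M1_J$ is the tensor $M$ with its entries outside $J$ set to zero. Dependence on $n$ is often suppressed.

### 2.2 The model and the asymptotic regime

We observe
$$Y_i=\langle X_i,B^0\rangle+\xi_i,\qquad i=1,\dots,n,$$
where the errors $\xi_i$ and all entries of the $X_i$ are independent $N(0,1)$. Throughout, $K$ and $D$ are fixed, and
$$p\to\infty,\qquad p\log p=o(n),\qquad \sup_n\|B^0\|<\infty. \tag{1}$$
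In particular, $p\log n=o(n)$. The loss $\|B-B^0\|^2$ is the excess prediction error of $B$.

The fitted model has residual variance $\tau^2$. We say that the variance is *known* if $\tau^2$ is fixed at 1, as in the consistency result of Papadogeorgou et al. It is *estimated* if $\tau^2$ has a fixed inverse gamma prior independent of $B$, as in their implementation.

We write $\Pi$ for the prior, $\Pi_n$ for the posterior and $\widehat B$ for the posterior mean. An event is *negligible* if its posterior probability tends to zero in probability. The posterior is *consistent* if $\{\|B-B^0\|>\varepsilon\}$ is negligible for every $\varepsilon>0$. The posterior mean is consistent if $\|\widehat B-B^0\|=o_P(1)$.

### 2.3 Softenings of the PARAFAC

Consider priors of the form
$$B_j=\sum_{d=1}^D\prod_{k=1}^K\big(\gamma^{(d)}_{k,j_k}+h^{(d)}_{k,j}\big)+h_{0,j}. \tag{2}$$
We call (2) a *rank-$D$ softening* if it has the following two properties.

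* **(S1)** Given all the $\gamma$'s and the absolute values of all the $h$'s, the signs of the $h$'s are independent and uniform.
* **(S2)** For every $\varepsilon>0$ and every bounded sequence $M_n$ of rank at most $D$, $\Pi(\|B-M_n\|\le\varepsilon)\ge e^{-o(n)}$.

The joint law of the $\gamma$'s and the magnitudes is otherwise arbitrary and may change with $n$. Thus (S1) allows heavy tails, spike-and-slab deviations, group shrinkage and additive sparse corrections. The *core* of (2) is $M=\sum_d\gamma_1^{(d)}\otimes\dots\otimes\gamma_K^{(d)}$.

*Softer* takes $h_{0,j}=0$ and, conditionally independently,
$$h^{(d)}_{k,j}\sim N(0,\sigma_k^2\zeta^{(d)}),\qquad \gamma^{(d)}_{k,j_k}\sim N(0,\tau_\gamma\zeta^{(d)}w^{(d)}_{k,j_k}).$$
Here $\sigma_k^2\sim\Gamma(a_\sigma,b_\sigma)$, $\tau_\gamma\sim\Gamma(a_\tau,b_\tau)$, $w^{(d)}_{k,j_k}\sim \mathrm{Exp}((\lambda_k^{(d)})^2/2)$, $\lambda_k^{(d)}\sim\Gamma(a_\lambda,b_\lambda)$, and $\zeta$ is symmetric Dirichlet. The hyperparameters are arbitrary fixed positive numbers. The *hard PARAFAC* uses the same prior on $\gamma$ and sets every $h$ to zero. Both are rank-$D$ softenings, by Lemma 3. All proofs are in Appendix A.

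## 3 A lower bound for all softenings

Let
$$r_n=\inf\{\|B^0-M\|:\operatorname{rank}M\le D\}.$$
Take a sequence $M^*$ of rank at most $D$ with $\|B^0-M^*\|=r_n+o(1)$. We call it a *stable best approximation* if every other such sequence is within $o(1)$ of it. For matrices, this holds when the gap between the $D$th and $(D+1)$th singular values stays away from zero. We call $B^0$ *diffuse* if $\max_j|B_j^0|=O(N^{-1/2})$. A bounded image, sampled at increasing resolution and divided by $\sqrt N$, is diffuse.

**Proposition 1 (No gain from softening).** *Let $B^0$ be diffuse, let $n=o(p^K)$, and let $\Pi$ be any rank-$D$ softening.*

*(a) With known or estimated variance, $\{\|B-B^0\|\le r_n-\eta\}$ is negligible for every $\eta>0$.*

*(b) If the variance is estimated and $M^*$ is a stable best approximation, then*
$$\|\widehat B-B^0\|^2=r_n^2+\|\widehat B-M^*\|^2+o_P(1). \tag{3}$$

By (3), whatever softening adds to the best rank-$D$ approximation is asymptotically orthogonal to the missing signal. The next result shows that neither the constant $r_n$ nor the range of sample sizes can be enlarged.

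**Proposition 2 (Sharpness).** *(a) If the variance is estimated and $M^*$ is a stable best approximation, the hard PARAFAC satisfies $\|\widehat B-M^*\|=o_P(1)$.*

*(b) If $n/p^K\to\infty$, the posterior and posterior mean of Softer are consistent at every bounded sequence $B^0$, with known or estimated variance.*

**Example 1.** *One missing component.* Split $\{1,\dots,p\}$ into $D+1$ blocks of nearly equal size, and let $u_1,\dots,u_{D+1}$ be their indicator vectors scaled to unit length. For fixed $a>1$, take
$$B^0=a\sum_{d=1}^Du_d^{\otimes K}+u_{D+1}^{\otimes K}.$$
This tensor is diffuse, $r_n=1$, and its first $D$ terms are a stable best approximation. With estimated variance, every rank-$D$ softening has $\|\widehat B-B^0\|\ge1-o_P(1)$ whenever $n=o(p^K)$. The hard PARAFAC of rank $D+1$ has a consistent posterior mean as soon as $n\gg p\log p$.

## 4 The coefficient matrices that Softer can learn

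### 4.1 Averaging the posterior does not restore consistency

A posterior could be widely spread and still be centered at the truth. With known variance, a random global scale rules this out. The relevant property is the generalized unimodality of Olshen and Savage (1970):
$$\Pi(tA)\ge t^{\kappa}\,\Pi(A)\quad\text{for all Borel sets }A\text{ and }0<t\le1. \tag{4}$$

**Proposition 3 (Every error attenuates the signal).** *Let the variance be known. Let $\Pi$ be any prior satisfying (4) with $\kappa=o(n)$, and suppose $\Pi(\|B\|\le1)\ge e^{-O(n)}$. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\big\{\|B-B^0\|\ge\varepsilon,\ \ \langle B,B^0\rangle\ge\|B^0\|^2-\delta\big\}$$
*is negligible. Consequently, the posterior mean is consistent if and only if the posterior is consistent. Softer satisfies these assumptions.*

Together with Proposition 1(a), this shows that the posterior mean of Softer is inconsistent in Example 1 for $n=o(p^K)$ with known variance as well.

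### 4.2 A necessary and sufficient condition

Let $K=2$. For an integer $m\ge0$, let $\mathcal C(m)$ be the set of matrices that agree with some matrix of rank at most $D$ outside a union of at most $m$ rows, $m$ columns and $m^2$ further entries.

**Proposition 4 (Domain of consistency).** *For Softer with $K=2$ and known variance, the following are equivalent:*

1. *The posterior is consistent.*
2. *The posterior mean is consistent.*
3. *There are integers $m_n=o(n/p)$ such that $\inf_{G\in\mathcal C(m_n)}\|B^0-G\|\to0$.*

**Remark 1.** *Where the exceptions come from.* Each component expands as
$$(\gamma_{1,i}+h_{1,ij})(\gamma_{2,j}+h_{2,ij})=\gamma_{1,i}\gamma_{2,j}+\gamma_{1,i}h_{2,ij}+\gamma_{2,j}h_{1,ij}+h_{1,ij}h_{2,ij}.$$
The four terms supply the low-rank part, the exceptional rows, the exceptional columns and the exceptional entries. In particular, Softer learns $o(n/p)$ arbitrary rows in unknown positions, even with $D=1$. This is a real gain over the hard model, since such matrices can have diverging rank.

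**Example 2.** *The threshold depends on where the extra rank lies.* Let $(D+1)\ell\le p$. Let $B^0$ have $D+1$ diagonal blocks of size $\ell\times\ell$ with all entries $1/\ell$, and zeros elsewhere. Its rank and singular values do not depend on $\ell$. Yet, under (1) and with known variance, Softer is consistent if and only if $n/(p\ell)\to\infty$.

## 5 Discussion

In the regime studied here, softening repairs departures from low rank that are concentrated on a small part of the tensor. It does not recover a missing diffuse component until the sample size is comparable to the number of entries. Since Proposition 1 allows arbitrary magnitudes, adding sparse or heavy-tailed deviations does not change this. A prior on the rank, as in Suzuki (2015), is a natural complement to softening.

These conclusions are compatible with the gains reported by Papadogeorgou et al. In their simulations $n/p^2$ lies between about $0.2$ and $0.5$, and they observed Softer moving toward the hard PARAFAC at the smaller sample size.

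We have not determined whether the middle term in (3) vanishes for Softer, or the size of the gain when $n/p^K$ has a positive limit. Proposition 4 leaves open the cases $K\ge3$ and estimated variance. Correlated and symmetric predictors are also outside our results.

## Appendices

## A Proofs

Write $\Delta=B^0-B$ and $\mathbf XB=(\langle X_i,B\rangle)_{i\le n}$. Put
$$\mathcal L=\tau^{-n}\exp\{-\|Y-\mathbf XB\|^2/(2\tau^2)\}.$$
For an event $A$ concerning $B$ or its latent variables, let $Z(A)$ be the integral of $\mathcal L1_A$ against the prior, including that of $\tau$. Let $Z$ be the integral over the whole space, so that $\Pi_n(A)=Z(A)/Z$. Constants $c,C>0$ do not depend on $n$.

### A.1 Three lemmas

The first lemma uses the standard comparison of numerator and denominator that goes back to Schwartz (1965).

**Lemma 1.** *Suppose $\Pi(\|B\|\le1)\ge e^{-O(n)}$. There are constants $C_0,L\ge1$ for which the following hold.*

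*(i) Nonrandom events of prior probability at most $e^{-C_0n}$ are negligible.*

*(ii) $\int_{\|\Delta\|>L}\|\Delta\|\,d\Pi_n=o_P(1)$. Hence posterior consistency implies consistency of $\widehat B$.*

*(iii) With known variance, the posterior is consistent if $\Pi(\|\Delta\|\le\varepsilon)\ge e^{-o(n)}$ for every $\varepsilon>0$.*

*(iv) With estimated variance, suppose $\Pi(\|\Delta\|\le\rho_n)\ge e^{-o(n)}$ for a bounded sequence $\rho_n$. Let $\mathcal T$ be a nonrandom set of $e^{o(n)}$ tensors, and let $\eta>0$. Outside a negligible event,*
$$\langle\Delta,T\rangle\le(\rho_n+\eta)\|T\|\quad\text{for all }T\in\mathcal T.$$

**Proof.** For fixed $B$, we have $Y-\mathbf XB\sim N(0,(1+\|\Delta\|^2)I_n)$. Let $\rho$ be bounded and fix $\eta'>0$. By Fubini's theorem and Markov's inequality, with probability tending to one, at least half the prior mass of $\{\|\Delta\|\le\rho\}$ satisfies $\|Y-\mathbf XB\|^2\le(1+\eta')(1+\rho^2)n$. On this event,
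$$Z\ge c\,\Pi(\|\Delta\|\le\rho)\times\begin{cases}\exp\{-(1+\eta')(1+\rho^2)n/2\},&\text{known variance},\\ \{e(1+\eta')^2(1+\rho^2)\}^{-n/2},&\text{estimated variance}.\end{cases} \tag{5}$$
For the second line, restrict $\tau^2/(1+\rho^2)$ to $[1+\eta',(1+\eta')^2]$. Taking $\rho=1+\|B^0\|$ gives $Z\ge e^{-Cn}$ with probability tending to one.

A Gaussian integral gives $\mathbb E\mathcal L=(\tau^2+1+\|\Delta\|^2)^{-n/2}$. Hence $\mathbb EZ(A)\le\Pi(A)$, and the numerator of the integral in (ii) has expectation at most $L^{1-n}$. Markov's inequality proves (i) and (ii).

For (iii), (5) shows that $Z/\mathcal L(B^0)\ge e^{-\eta n}$ with probability tending to one, for every $\eta>0$. The event $\Omega=\{\|Y-\mathbf XB^0\|^2\le n(1+\varepsilon^2/2)\}$ has probability tending to one under $B^0$. By a chi-squared tail bound, it has probability at most $e^{-cn}$ under every $B$ with $\|\Delta\|>\varepsilon$. Therefore $\mathbb E\{1_\Omega Z(\|\Delta\|>\varepsilon)/\mathcal L(B^0)\}\le e^{-cn}$, which proves (iii).

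For (iv), we may take $\|T\|=1$. Put $f=\mathbf XT$ and write $\Delta=yT+\Delta'$ with $\Delta'\perp T$. With $s=\tau^2+\|\Delta'\|^2$,
$$\mathbb E(\mathcal L\mid\xi,f)=s^{-n/2}\exp\{-\|\xi+yf\|^2/(2s)\}\le\big(e\|\xi+yf\|^2/n\big)^{-n/2}.$$
Let $\Omega_T$ be the event that $\|\xi+yf\|^2\ge(1-\eta')n(1+y^2)$ for all $y$. By concentration of the $2\times2$ Gram matrix of $(\xi,f)$, it fails with probability at most $Ce^{-cn}$. Thus all the $\Omega_T$ hold with probability tending to one, and
$$\sum_{T\in\mathcal T}\mathbb E\big\{1_{\Omega_T}Z(\langle\Delta,T\rangle>\rho_n+\eta)\big\}\le e^{o(n)}\big\{e(1-\eta')(1+(\rho_n+\eta)^2)\big\}^{-n/2}.$$
For small $\eta'$, this is exponentially smaller than the bound (5) with $\rho=\rho_n$. ∎

The next lemma controls a low-rank tensor without any bound on its factors.

**Lemma 2.** *There is $c=c(D,K)>0$ with the following property. Let $M$ have rank at most $D$, let $t>0$, and let $\nu$ be a positive integer. If fewer than $c\nu^K$ entries satisfy $|M_j|\ge t$, then $|M_j|<D^{K-1}t$ on a box $J=J_1\times\dots\times J_K$ in which each $J_k$ omits fewer than $\nu$ indices. The tensor $M1_J$ has rank at most $D$.*

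**Proof.** Suppose a random index $j$ satisfies $\Pr(|M_j|\ge s)\ge\pi$. Form $j'$ by replacing its $k$th coordinate with an independent copy. We claim that
$$\Pr(|M_{j'}|\ge s/D)\ge\frac{\pi^{D+1}}{D(D+1)}. \tag{6}$$
Take $D+1$ independent copies of $j$. Form the square matrix whose $(a,b)$ entry is $M$ evaluated at the $k$th coordinate of copy $a$ and the other coordinates of copy $b$. It has rank at most $D$, so it is not strictly diagonally dominant. With probability at least $\pi^{D+1}$, all its diagonal entries have modulus at least $s$, and then some off-diagonal entry has modulus at least $s/D$. Each off-diagonal entry has the law of $M_{j'}$, which proves (6).

Now take a maximal family of indices with $|M_j|\ge D^{K-1}t$, any two of which differ in every coordinate. If it has fewer than $\nu$ members, deleting their coordinates gives $J$. Otherwise, let $j$ be uniform on $\nu$ of them and apply (6) for $k=1,\dots,K-1$. The final index is uniform on $\nu^K$ entries, and at least a fraction $c(D,K)$ of these have modulus at least $t$. This contradicts the hypothesis.

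Finally, $M1_J$ is obtained by setting entries of the factors to zero. ∎

**Lemma 3.** *Fix sequences of factor vectors $\gamma^*$ with bounded norms, numbers $s_k\in[0,1]$, and an array $z^*$ with $\|z^*\|^2=o(n)$. Let $B^*$ be given by (2) with*
$$\gamma=\gamma^*,\qquad h_{0,j}=0,\qquad h^{(d)}_{k,j}=s_k\big(z^{*(d)}_{k,j}+z^{(d)}_{k,j}\big),$$
*where $z$ is standard normal. If $G$ is bounded and $\mathbb E\|B^*-G\|^2\le\varepsilon^2/4$, then Softer satisfies $\Pi(\|B-G\|\le\varepsilon)\ge e^{-o(n)}$. Moreover, Softer and the hard PARAFAC satisfy (S2).*

**Proof.** Regard the mean squared error as a polynomial in the entries of $\gamma$ and the standard deviations $s_{kd}=\sigma_k\sqrt{\zeta^{(d)}}$. Its gradient is $n^{O(1)}$ near $(\gamma^*,s_k)$. For a large constant $A$, the error therefore stays below $\varepsilon^2/2$ when all these coordinates are within $n^{-A}$ of their targets.

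This neighborhood has prior probability at least $e^{-O(p\log n)}$. Indeed, placing $\zeta^{(d)}$ within $cn^{-A}$ of $1/D$, and $\sigma_k$ within $cn^{-A}$ of $\sqrt D s_k$, has probability $n^{-O(1)}$. Placing $\tau_\gamma$ and all the $\lambda$'s and $w$'s in $[1,2]$ has probability $e^{-O(p)}$. Each of the $DKp$ entries of $\gamma$ then falls in its interval with probability at least $cn^{-A}$.

For parameters in this neighborhood, $\|B-G\|\le\varepsilon$ has probability at least $1/2$ when the standardized deviations have law $N(z^*,I)$. By Cauchy–Schwarz, it has probability at least $\frac14e^{-\|z^*\|^2}$ under their prior law $N(0,I)$. This proves the first claim.

A tensor of rank at most $D$ is the image of a $D\times\dots\times D$ tensor of rank at most $D$ under an isometry in each mode. Such small tensors with norm at most $R$ form a totally bounded set. Taking a finite net within this set shows that every tensor of rank at most $D$ and norm at most $R$ is within $\varepsilon/2$ of one whose factors have norm at most $C(\varepsilon,R)$. The first claim with $s_k=0$ and $z^*=0$ now gives (S2). The same argument, without the $\sigma_k$, applies to the hard PARAFAC. ∎

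### A.2 Proof of Proposition 1

Fix a large integer $\Lambda$. We write $\omega$ for any quantity whose modulus is bounded by nonrandom numbers that tend to zero when first $n\to\infty$ (in the sense of limsup) and then $\Lambda\to\infty$.

For a core $M$, define $T=T(M)$ by rounding each $B_j^0-M_j$ toward zero to the grid
$$\big\{i/(\Lambda\sqrt N): i\in\mathbb Z,\ |i|\le\Lambda^2\big\}.$$
Then $|T_j|\le\Lambda/\sqrt N$ and $T_j(B_j^0-M_j)\ge T_j^2$.

**The deviations cannot follow $T$.** We show that, outside a negligible event,
$$\|\Delta\|\le L\quad\text{and}\quad\langle\Delta,T\rangle\ge\|T\|^2-1/\Lambda. \tag{7}$$
Condition on the $\gamma$'s and the magnitudes of the $h$'s. By (S1), the $\Delta_j$ are independent with means $B_j^0-M_j$. Each takes every one of its values with probability at least $q=2^{-DK-1}$.

Choose $\alpha>0$ with $L\Lambda\sqrt\alpha+\Lambda^2\alpha\le1/(2\Lambda)$, and put $A^2=2L^2/(q\alpha)$. Call $j$ *large* if some choice of signs gives $|\Delta_j|>A/\sqrt N$.

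Suppose at least $\alpha N$ indices are large. By Chernoff's bound, except with probability $e^{-q\alpha N/8}$, at least $q\alpha N/2$ of them exceed that level. This forces $\|\Delta\|>L$.

Suppose instead that fewer than $\alpha N$ are large. On $\{\|\Delta\|\le L\}$, they contribute at least $-L\Lambda\sqrt\alpha-\Lambda^2\alpha\ge-1/(2\Lambda)$ to $\sum_j(\Delta_jT_j-T_j^2)$. The other terms are independent, have nonnegative means, and range over intervals of length at most $2A\Lambda/N$. By Hoeffding's inequality, their sum is below $-1/(2\Lambda)$ with probability at most $e^{-cN}$.

Thus the prior probability that the first part of (7) holds and the second fails is at most $e^{-cN}$. Since $n=o(N)$, Lemma 1(i) and (ii) prove (7). By Cauchy–Schwarz, (7) implies
$$\|T\|\le\|\Delta\|+\Lambda^{-1/2}\le L+1. \tag{8}$$

**The tensor $T$ is nearly a low-rank residual.** Put $t=\Lambda/(2D^{K-1}\sqrt N)$. Since $B^0$ is diffuse and $\Lambda$ is large, $|M_j|\ge t$ implies $|T_j|\ge t/2$. By (8), there are $O(N/\Lambda^2)$ such entries.

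Lemma 2 gives a box $J$, omitting $O(p\Lambda^{-2/K})$ indices in each mode, on which $|M_j|<\Lambda/(2\sqrt N)$. On $J$, the rounding error in each entry is at most $1/(\Lambda\sqrt N)$. Also, $\|B^01_{J^c}\|^2=O(\Lambda^{-2/K})$. Hence $M'=M1_J$ has rank at most $D$ and
$$\|T1_J-(B^0-M')\|=\omega. \tag{9}$$
It follows that $\|T\|\ge\|T1_J\|\ge r_n-\omega$. Together with (8), this proves (a).

**The posterior mean.** We use Warren's bound in the following form (Warren, 1968; Alon, 1995): $a$ real polynomials of degree at most $K$ in $v\le a$ variables have at most $(8eKa/v)^v$ sign patterns in $\{-,0,+\}^a$.

The tensor $T(M)$ is determined by the signs of $N(2\Lambda^2+1)$ such polynomials in $DKp$ variables. It therefore takes at most $e^{O(p\log p)}=e^{o(n)}$ values. By (S2), Lemma 1(iv) applies with $\rho_n=r_n+1/\Lambda$. Outside a negligible event,
$$\|T\|^2-1/\Lambda\le\langle\Delta,T\rangle\le(r_n+2/\Lambda)\|T\|.$$
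Hence $\|T\|\le r_n+\omega$. In view of (9), each of $\|T\|$, $\|T1_J\|$ and $\|B^0-M'\|$ equals $r_n+\omega$. Therefore $\|T1_{J^c}\|=\omega$ and $\langle\Delta,T\rangle=r_n^2+\omega$.

Stability gives $\|M'-M^*\|=\omega$, since otherwise a diagonal choice would produce a sequence contradicting its definition. Thus $\|T-(B^0-M^*)\|=\omega$, and
$$\langle\Delta,B^0-M^*\rangle=r_n^2+\omega.$$
Average over the posterior using Lemma 1(ii), and let $\Lambda\to\infty$. Since $\|B^0-M^*\|^2=r_n^2+o(1)$, we obtain $\langle\widehat B-M^*,B^0-M^*\rangle=o_P(1)$. Expanding the square gives (3). ∎

### A.3 Proof of Proposition 2

(a) By the approximation with bounded factors in Lemma 3, tensors of rank at most $D$ with $\|\Delta\|\le L$ have an $\eta$-net of size $e^{O(p)}$. Apply Lemma 1(iv), with $\rho_n=r_n+\eta$, to the differences between $B^0$ and the net points. Outside a negligible event,
$$\|\Delta\|^2-\eta L\le(r_n+2\eta)(\|\Delta\|+\eta).$$
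As $\eta$ is arbitrary, the posterior concentrates on rank-$D$ tensors with error $r_n+o(1)$. Stability and Lemma 1(ii) finish the proof.

(b) In Lemma 3, take $\gamma_k^{*(1)}=p^{-1/2}\mathbf 1$ for $k\ge2$, with all other factors zero. Take $s_1=\eta p^{-1/2}$ and $s_k=0$ for $k\ge2$. Let the only nonzero shifts be $z^{*(1)}_{1,j}=\sqrt N B_j^0/\eta$. Then $\mathbb E\|B^*-B^0\|^2=\eta^2$ and $\|z^*\|^2=O(N)=o(n)$. Every ball of fixed radius around $B^0$ therefore has prior mass $e^{-o(n)}$.

With known variance, apply Lemma 1(iii). With estimated variance, apply Lemma 1(iv) to a $1/2$-net of the unit sphere, which has at most $5^N=e^{o(n)}$ points. Lemma 1(ii) covers the posterior mean. ∎

### A.4 Proof of Proposition 3

Write $B^0=bU$ with $b\ge0$ and $\|U\|=1$. Decompose
$$B=(b+y)U+B^\perp,\qquad B^\perp\perp U,\qquad x=by=\langle B-B^0,B^0\rangle.$$
For a probability measure $\mu$, put
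$$\Phi_\mu(t)=\log\int\exp\{-\tfrac12\|Y-t\mathbf XB\|^2\}\,d\mu(B).$$

**Shrinking improves the marginal likelihood.** We claim that there are $\delta,c,t_0>0$, depending only on $\varepsilon$, $L$ and $\sup b$, with the following property. If $\mu$ is supported on $\{\varepsilon/2\le\|\Delta\|\le2L\}$, with $y$ constant and $x\ge-\delta$, then
$$\mathbb E\Phi_\mu(t)\ge\mathbb E\Phi_\mu(1)+cn\quad\text{for some }t\in[t_0,1]. \tag{10}$$

Let $[\,\cdot\,]$ denote the posterior average under the prior $\mu$. Put
$$f=\mathbf XU,\qquad w=\xi-yf,\qquad g=\mathbf XB^\perp,\qquad \mathbf e=Y-\mathbf XB=w-g.$$
With $R^2=1+y^2$, the vector $w$ is $N(0,R^2I_n)$. The pair $(w,f)$ is independent of the process $g$, and $\mathbb E(f\mid w)=-yw/R^2$. Define $v,u\ge0$ by
$$nv=\mathbb E\big[\|g-[g]\|^2\big],\qquad nu=\mathbb E\|[g]-vw\|^2.$$
The Jacobian of $[g]$ with respect to $w$ is the posterior covariance of $g$. Gaussian integration by parts thus gives $\mathbb E\langle w,[g]\rangle=nR^2v$. It follows that
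$$\begin{aligned}\mathbb E[\langle\mathbf e,w\rangle]&=nR^2(1-v),\\ \mathbb E[\|g\|^2]&=n(v+R^2v^2+u),\\ \mathbb E[\|\mathbf e\|^2]&=n\{v+R^2(1-v)^2+u\}.\end{aligned} \tag{11}$$
Since $\mathbf XB=(b+y)f+w-\mathbf e$, we get
$$\frac1n\mathbb E[\langle\mathbf e,\mathbf XB\rangle]=(1-x)(1-v)-\frac1n\mathbb E[\|\mathbf e\|^2]=-Q-x(1-v), \tag{12}$$
where $Q=v^2+u+y^2(1-v)^2$.

We next show that $Q\ge c_1$ for a constant $c_1>0$. If $|y|\ge\varepsilon/4$, this follows from $Q\ge y^2/(1+y^2)$. Otherwise $\|B^\perp\|\ge\varepsilon/4$ on the support of $\mu$. For $\lambda>0$, Jensen's inequality gives
$$\Phi_\mu(1)-\tfrac\lambda2[\|g\|^2]\le\log\int e^{-\lambda\|g\|^2/2}\,d\mu.$$
The right side has expectation at most $-\frac n2\log(1+\lambda\varepsilon^2/16)$, whereas $\mathbb E\Phi_\mu(1)\ge-\frac n2(1+4L^2)$. For a large constant $\lambda$, this yields $\mathbb E[\|g\|^2]\ge n/\lambda$. By (11), $v^2+u$ is bounded away from zero. Set $\delta=c_1/2$.

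Suppose $-\delta\le x\le2$. Then $-x(1-v)\le Q/2$. For $x\le0$ this follows from the choice of $\delta$, and for $x\ge0$ from $2(v-1)\le v^2/2$. By Jensen's inequality and (12),
$$\mathbb E\Phi_\mu(t)-\mathbb E\Phi_\mu(1)\ge\tfrac12(1-t)c_1n-\tfrac12(1-t)^2\,\mathbb E[\|\mathbf XB\|^2].$$
The likelihood decreases in $\|\mathbf e\|$, so $[\|\mathbf e\|^2]\le\int\|\mathbf e\|^2d\mu$. Hence $\mathbb E[\|\mathbf XB\|^2]=O(n)$, and a small constant value of $1-t$ gives (10).

Suppose $x>2$, and take $t=(1+b^2)/(b^2+2x-1)$. This value is bounded away from 0 and 1, and satisfies
$$1+\{b-t(b+y)\}^2=t^2R^2.$$
Therefore the processes $Y-t\mathbf XB$ and $t\mathbf e$, indexed by the support of $\mu$, have the same law. Jensen's inequality and (11) give
$$\mathbb E\Phi_\mu(t)-\mathbb E\Phi_\mu(1)\ge\tfrac12(1-t^2)\,\mathbb E[\|\mathbf e\|^2]\ge\tfrac38(1-t^2)n.$$
This proves (10).

**From slices to the posterior.** Split $\{\varepsilon\le\|\Delta\|\le L,\ x\ge-\delta\}$ into $O(1/\eta)$ sets on each of which $y$ varies by at most $\eta$. Let $A$ be one with positive prior mass, and let $\mu=\Pi(\cdot\mid A)$. Move its points along $U$ to one common value of $y$ attained in $A$, obtaining a measure $\mu'$. For small $\eta$, (10) applies to $\mu'$.

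The inequality $\|a+a'\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|a'\|^2$ and Jensen's inequality give, for $0<t\le1$,
$$\Phi_{\mu'}(t)\ge(1+\eta)\Phi_\mu(t)-\eta\|f\|^2.$$
The same holds with $\mu$ and $\mu'$ exchanged. Both expectations lie in $[-Cn,0]$, so they differ by $O(\eta n)$. For a small fixed $\eta$, (10) therefore holds for $\mu$ with $c/2$ in place of $c$.

Deleting observation $i$ changes $\Phi_\mu(t)$ by at most the average of $\frac12(Y_i-t\langle X_i,B\rangle)^2$ under the corresponding leave-one-out posterior. This average has bounded second moment. By the Efron–Stein inequality, $\operatorname{Var}\Phi_\mu(t)=O(n)$. Hence $\Phi_\mu(t)\ge\Phi_\mu(1)+cn/4$ with probability tending to one.

By (4), $Z\ge t^\kappa\Pi(A)e^{\Phi_\mu(t)}$, while $Z(A)=\Pi(A)e^{\Phi_\mu(1)}$. With probability tending to one, $\Pi_n(A)\le t_0^{-\kappa}e^{-cn/4}\to0$. Summing over the sets $A$ and using Lemma 1(ii) proves the first assertion.

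**The equivalence.** One direction is Lemma 1(ii). For the other, apply the first assertion with $\varepsilon$ and with some $\varepsilon'<\varepsilon$. Outside a negligible event, $\langle\Delta,B^0\rangle\ge-b\varepsilon'$ always, and $\langle\Delta,B^0\rangle\ge\delta(\varepsilon)$ when $\|\Delta\|\ge\varepsilon$. Thus
$$\delta(\varepsilon)\,\Pi_n(\|\Delta\|\ge\varepsilon)\le\langle B^0-\widehat B,B^0\rangle+b\varepsilon'+o_P(1).$$
If $\widehat B$ is consistent, letting $\varepsilon'\to0$ proves posterior consistency.

**Softer.** Multiplying $\tau_\gamma,\sigma_1^2,\dots,\sigma_K^2$ by $t^{2/K}$ multiplies $B$ by $t$ in distribution. If $V$ is gamma with shape $a$ and $s\le1$, the density of $sV$ is at most $s^{-a}$ times that of $V$. Hence (4) holds with $\kappa=2(a_\tau+Ka_\sigma)/K$. The mass condition follows from (S2). ∎

### A.5 Proof of Proposition 4

Statements 1 and 2 are equivalent by Proposition 3.

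**Necessity.** Suppose the posterior is consistent. Fix $\delta\in(0,1)$ and put $m=\lceil\delta n/p\rceil$. It suffices to show that $B^0$ is within $\delta$ of $\mathcal C(m)$ for large $n$, because we can then let $\delta\to0$ slowly. This is trivial when $m\ge p$, so assume $m<p$.

We will choose $\eta>0$, and then $\varepsilon\le\delta/2$, small in terms of $\delta$ and $C_0$. By Lemma 1(i), consistency implies $\Pi(\|\Delta\|\le\varepsilon)>e^{-C_0n}$ for all large $n$. Hence there is a value $\theta$ of $(\gamma,\sigma,\zeta)$ with
$$\Pi(\|\Delta\|\le\varepsilon\mid\theta)>e^{-C_0n}. \tag{13}$$
Condition on $\theta$, and let $M$ be its core. With $s_{kd}=\sigma_k\sqrt{\zeta^{(d)}}$ and independent standard normals,
$$B_{ij}-M_{ij}=\sum_d\big(\gamma^{(d)}_{2,j}s_{1d}z_{ijd}+\gamma^{(d)}_{1,i}s_{2d}z'_{ijd}+s_{1d}s_{2d}z_{ijd}z'_{ijd}\big).$$
These entries are independent, with variances $v_{ij}=a_i+a_j'+a_0$, where
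$$a_i=\sum_d(\gamma^{(d)}_{1,i}s_{2d})^2,\qquad a'_j=\sum_d(\gamma^{(d)}_{2,j}s_{1d})^2,\qquad a_0=\sum_d(s_{1d}s_{2d})^2.$$

We claim that, for every integer $\nu\ge\delta n$, fewer than $\nu$ entries have $v_{ij}\ge\eta/\nu$. We use the inequality of Carbery and Wright (2001): a nonzero polynomial $F$ of degree at most two in Gaussian variables satisfies $\Pr(F^2\le t\,\mathbb EF^2)\le Ct^{1/4}$, with $C$ universal.

Suppose there are $\nu$ such entries. On $\{\|\Delta\|\le\varepsilon\}$, at least half of them satisfy $\Delta_{ij}^2\le2\varepsilon^2/\nu\le(2\varepsilon^2/\eta)\mathbb E\Delta_{ij}^2$. This has probability at most $2^\nu\{C(\varepsilon^2/\eta)^{1/4}\}^{\nu/2}$, which contradicts (13) for small $\varepsilon$.

Taking $\nu=p^2$ gives $a_0<\eta/p^2$. Taking $\nu=mp$ shows that fewer than $m$ rows have $a_i\ge\eta/(mp)$, and likewise for columns. Delete these rows and columns. On the remaining submatrix, $v_{ij}\le3\eta/(mp)$.

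Let $W$ be $B^0-M$ restricted to this submatrix. If removing its $m^2$ entries of largest modulus leaves norm at most $\delta$, we are done. Otherwise, let $t>0$ be the $m^2$th largest modulus, clip the entries of $W$ to $[-t,t]$, and call the result $T$. Then $\|T\|\ge\max(mt,\delta)$. Thus $U=T/\|T\|$ satisfies $|U_{ij}|\le1/m$ and $\langle W,U\rangle\ge\delta$. Consequently, $\|\Delta\|\le\varepsilon$ implies $\langle B-M,U\rangle\ge\delta/2$.

For independent standard normals $z,z'$ and $|\chi|\le1/2$,
$$\mathbb Ee^{\alpha z+\beta z'+\chi zz'}=\frac{1}{\sqrt{1-\chi^2}}\exp\Big\{\frac{\alpha^2+\beta^2+2\alpha\beta\chi}{2(1-\chi^2)}\Big\}\le e^{\alpha^2+\beta^2+\chi^2}.$$
Take $\lambda=mp/(2\sqrt\eta)$. Since $\lambda|U_{ij}|s_{1d}s_{2d}\le1/2$, we obtain
$$\mathbb Ee^{\lambda\langle B-M,U\rangle}\le\exp\Big(\lambda^2\sum_{ij}U_{ij}^2v_{ij}\Big)\le e^{3mp/4}.$$
The probability in (13) is therefore at most $\exp\{-mp(\delta/(4\sqrt\eta)-3/4)\}$. As $mp\ge\delta n$, this contradicts (13) for small $\eta$.

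**Sufficiency.** We may assume $1\le m\le p$ and $m=o(n/p)$. Choose $G\in\mathcal C(m)$ with $\|G-B^0\|\to0$ and $\|G\|\le R$. Let $M$ be its low-rank matrix and $S$ its set of at most $m^2$ further entries.

We first make $M$ bounded. Set it to zero on the exceptional rows and columns. At most $2m^2$ entries then have modulus at least $R/m$. By Lemma 2, setting another $O(m)$ rows and columns to zero makes every entry smaller than $DR/m$ in modulus. Also set to zero each row or column containing more than $m$ elements of $S$; there are at most $m$ of each.

Let $I$ and $J$ be the sets of all zeroed rows and columns, and remove their entries from $S$. Then $|I|,|J|=O(m)$ and $\|M\|^2\le(1+D^2)R^2$. The matrix $E=G-M$ is bounded and is supported on these rows, these columns and $S$.

The singular value decomposition gives $M=\sum_{d\le D}\gamma_1^{(d)}\otimes\gamma_2^{(d)}$, with bounded factors vanishing on $I$ and $J$ respectively. Fix $\eta\in(0,1)$ and replace the first pair by
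$$u=\gamma_1^{(1)}+\eta m^{-1/2}1_I,\qquad v=\gamma_2^{(1)}+\eta m^{-1/2}1_J.$$
This changes $M$ by $O(\eta)$ in norm. We now solve
$$(u_i+h_{ij})(v_j+h'_{ij})=u_iv_j+E_{ij}$$
entry by entry.

* If $i\in I$, take $h_{ij}=0$ and $h'_{ij}=E_{ij}/u_i$.
* If $i\notin I$ and $j\in J$, take $h_{ij}=E_{ij}/v_j$ and $h'_{ij}=0$.
* On $S$, give both factors modulus $|u_iv_j+E_{ij}|^{1/2}$, with suitable signs.
* Elsewhere, take $h_{ij}=h'_{ij}=0$.

The first two cases contribute at most $m\|E\|^2/\eta^2$ to $\|h\|^2+\|h'\|^2$. The third contributes at most
$$C\sum_{(i,j)\in S}\big(|E_{ij}|+u_i^2+v_j^2\big)\le Cm\big(\|E\|+\|u\|^2+\|v\|^2\big)=O(m).$$

Apply Lemma 3 to the modified factors, with $s_1=s_2=s=\eta^2/\sqrt p$ and with shifts $(h,h')/s$ in the first component. Then $\|z^*\|^2=O(mp/\eta^6)=o(n)$. The mean of $B^*$ is within $O(\eta)$ of $G$, and the sum of its entrywise variances is
$$s^2\,O(p+m/\eta^2)+Dp^2s^4=O(\eta^2).$$
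Since $\eta$ is arbitrary, every ball of fixed radius around $B^0$ has prior mass $e^{-o(n)}$. Lemma 1(iii) gives consistency. ∎

## B Verification of the examples

**Example 1.** Let $B^0$ be a matrix with singular values $s_1\ge s_2\ge\cdots$, and let $Q^*$ project onto its leading $D$ left singular vectors. Let $M$ have rank at most $D$, and let $Q$ be a rank-$D$ orthogonal projection with $QM=M$. Then
$$\begin{aligned}\|B^0-M\|^2-r_n^2&=\|QB^0-M\|^2+\operatorname{tr}\{(Q^*-Q)B^0(B^0)^\top\}\\&\ge\|QB^0-M\|^2+\tfrac12(s_D^2-s_{D+1}^2)\|Q-Q^*\|^2.\end{aligned}$$
This proves stability under a spectral gap. Flattening the tensor of Example 1 along its first mode gives a matrix with nonzero singular values $a,\dots,a,1$. Its best rank-$D$ approximation is the flattening of the first $D$ terms. Flattening preserves norms and cannot increase rank, so $r_n=1$ and the approximation is stable. The conclusions follow from Propositions 1(b) and 2(a), the latter with rank $D+1$.

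**Example 2.** The matrix belongs to $\mathcal C((D+1)\ell)$, so $n/(p\ell)\to\infty$ is sufficient. Conversely, suppose $n/(p\ell)$ is bounded along a subsequence. Along it, $m=o(n/p)$ implies $m=o(\ell)$.

Given $G\in\mathcal C(m)$, choose one row and one column independently and uniformly from each of the $D+1$ blocks. The resulting submatrix avoids all exceptional entries with probability at least $1-2m/\ell-m^2/\ell^2=1-o(1)$. In that case the submatrix of $G$ is singular. It is then at distance at least $1/\ell$ from the submatrix $I_{D+1}/\ell$ of $B^0$. Each entry is selected with probability at most $1/\ell^2$, so averaging gives $\|G-B^0\|^2\ge1-o(1)$. Statement 3 of Proposition 4 therefore fails.
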